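\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ov}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\title{Tight Bounds on Weighted Gain Functions\\ for Greedy Multiple Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks in which most of an environment is seen by at least $k\ge2$ sensors can be built greedily. Taus and Tsai do this with a gain function that assigns a weight to each order of visibility. We determine how many sensors the method needs when the weights are chosen as well as possible. Suppose that $l$ sensors leave at most a fraction $\delta_0$ of the volume seen fewer than $k$ times, that the algorithm stops at a fraction $\delta>\delta_0$, and that sensors may share positions. We study the ratio of the number of sensors placed to $l$, for large $l$, in the worst case over environments and nearly exact greedy choices. For the best fixed positive non-increasing weights, we give a formula that is within a factor $6$ of this ratio for all $k,\delta_0,\delta$. If $\delta=2\delta_0\to0$ and $k/\ln\ln(1/\delta)\to\infty$, the ratio is $(1+o(1))\ln(1/\delta)/\ln\ln(1/\delta)$. In contrast, weights recomputed at each step have ratio at most $9$ when $\delta=2\delta_0$ and $k\ge\ln(2/\delta)$. Finally, we find the exact ratio of the parallel algorithm of Taus and Tsai under its per-run stopping rule. All lower bounds hold in simple polygons.
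\end{abstract}

\section{Introduction}
A surveillance or communication network tolerates failures better if each location is seen by several sensors. Taus and Tsai \cite{TT} ask for the fewest sensors that see all but a fraction $\delta$ of an environment at least $k$ times. Their greedy algorithm earns $w_i$ for every unit of volume that is seen for the $i$-th time. For non-increasing weights the total reward is submodular. They deduce that $n$ exact greedy steps earn at least $1-e^{-n/l}$ times the reward of any $l$ sensors.

This guarantee, however, concerns the reward, which can be large while no point is seen $k$ times. It is also the same for all non-increasing weights, so it does not tell us which ones to use.

In this paper, we count sensors instead. The benchmark is a network of $l$ sensors that misses a fraction $\delta_0<\delta$. Two obstructions then compete. Slowly decreasing weights waste sensors on regions that are already well observed. Quickly decreasing weights waste sensors on small regions that the benchmark ignores. We show that these two obstructions determine the best possible worst-case performance.

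Our main contribution is (i) the optimal ratio over all fixed positive non-increasing weights, up to an absolute constant for all parameters and with the sharp leading term in two limits. For $\delta=2\delta_0\to0$, every such choice has ratio at least $(1-o(1))\ln(1/\delta)/\ln\ln(1/\delta)$, however large $k$ is. We also obtain (ii) the order of the ratio for each such weight vector when $\delta$ is close to $\delta_0$, and for halving weights at all parameters, where it is exponential in $k$ if $\delta_0>0$. We find (iii) the exact ratio of the parallel algorithm of \cite{TT} under its per-run stopping rule; the analysis of this algorithm was left open there. Lastly, we give (iv) a rule for changing the weights during the run that beats the bound in (i) when $k$ is large.

\subsection{Related work}
The guarantee in \cite{TT} follows the analysis of Nemhauser, Wolsey and Fisher \cite{NWF}. Maximizing the reward is a concave coverage problem, for which tight polynomial-time guarantees were derived in \cite{BFF}. In \cite{FLZ}, the greedy factor $1-1/e$ was shown to be asymptotically tight for equal weights and large $k$. These results do not count the sensors needed to reach order $k$. For single coverage of polygons, greedy placement was analyzed in \cite{CEH}.

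The closest earlier work is that of Nasz\'odi and Polyanskii \cite{NP}. They show that greedy selection with geometric weights gives a complete $k$-fold cover of size at most $3.153\,\tau^*\max\{\ln\Delta,k\}$, where $\tau^*$ is the fractional cover number and $\Delta$ is the largest set size. Fixed weights thus achieve a constant ratio for large $k$, whereas equal weights do not \cite{BDS}. Our Proposition~\ref{prop:upper} extends their potential argument to partial coverage. Our lower bound shows that, once the benchmark may miss half as much volume as the algorithm, no fixed non-increasing weights retain a constant ratio. We know of no earlier lower bound of this kind that covers all such weights. A different bicriteria algorithm for partial multicover, with costs and without repeated sets, was given in \cite{Shi}.

Several tools are borrowed. Our main example extends the classical row-and-column example for single coverage (see \cite{HP}). Representing lines by spikes of a polygon is the idea of \cite{BHN}. Comparing a later greedy choice with an earlier one, as we do for Theorem~\ref{thm:given}, also underlies the linear programs in \cite{Sk}. In boosting, fixed convex potentials are known to be vulnerable to noise \cite{LS}. Our changing weights adapt the capped exponential weights of \cite{DW,SS}.

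\section{The problem definition}
Let $\Omega$ be the free space, a bounded set of positive volume, and normalize volume so that $|\Omega|=1$. Put $\phi_\bx(\bz)=1$ if the segment from $\bx$ to $\bz$ lies in $\Omega$, and $\phi_\bx(\bz)=0$ otherwise. We assume that these functions are measurable. A network is a finite list $P$ of points of $\Omega$. As in \cite{TT0}, positions may repeat. For a target order $k\ge2$, the order of visibility and the \emph{unfinished set} are
\[
\Ov(\bz;P)=\sum_{\bx\in P}\phi_\bx(\bz),\qquad U(P)=\{\bz\in\Omega:\Ov(\bz;P)<k\}.
\]
We call $\Omega$ \emph{$(l,\delta_0)$-coverable} if some list $P^*$ of $l$ sensors has $|U(P^*)|\le\delta_0$.

\medskip
\noindent\fbox{\begin{minipage}{0.95\linewidth}
\textbf{Multiple coverage against a benchmark:}
Let $0\le\delta_0<\delta<1$. In an $(l,\delta_0)$-coverable environment, find a list $P$ with $|U(P)|\le\delta$ whose length is a small multiple of $l$.
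\end{minipage}}
\medskip

Our bounds are expressed through
\[
\eta=\delta-\delta_0,\qquad L=\ln\frac{1-\delta_0}{\eta},\qquad \rho=\frac{\delta_0}{\eta}.
\]
For example, $\delta=2\delta_0$ gives $\rho=1$ and $L=\ln(2/\delta-1)$.

\section{Methods}
This section states the results. All proofs are in Appendix~\ref{app}.

\subsection{The greedy algorithm}
For positive weights $w_1,\dots,w_k$, with $w_i=0$ for $i>k$, the gain of \cite{TT} is
\[
\G_w(\bx;P)=\int_\Omega\phi_\bx(\bz)\,w_{\Ov(\bz;P)+1}\,d\bz .
\]
An \emph{$\epsilon$-run}, for $0\le\epsilon<1$, starts with the empty list. While $|U(P)|>\delta$, it appends any point whose gain is at least $1-\epsilon$ times the supremum. This is the stopping rule used in the experiments of \cite{TT}.

The \emph{ratio} $R_w=R_w(k,\delta_0,\delta)$ is the infimum of the numbers $R$ with the following property: for some $\epsilon>0$ and some constant $K$, and for all $l$, every $\epsilon$-run in every $(l,\delta_0)$-coverable environment places at most $Rl+K$ sensors.

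Scaling the weights changes nothing. We call $w$ \emph{admissible} if $w_1\ge\dots\ge w_k=1$, and put
\[
R^*=\inf_{w\text{ admissible}}R_w .
\]
The weights in this infimum may depend on $k$, $\delta_0$ and $\delta$.

\subsection{A worst-case theory for fixed weights}
For admissible $w$ and $0\le j<k$, define
\[
\sigma_j=\sum_{i=j+1}^k\Bigl(1-\frac{w_{i+1}}{w_i}\Bigr),\qquad S=\sum_{i=1}^kw_i,
\]
\[
A=\max_{i\le k}\frac{w_i+\dots+w_k}{w_i},\qquad C=\max_{i\le k}\,iw_i .
\]
Then $1\le\sigma_j\le k$ and $1\le A\le k\le C\le S\le Aw_1$.

\begin{prop}[Two obstructions]\label{prop:lower}
Every admissible $w$ satisfies
\begin{align}
R_w&\ge\frac{k-j}{k}\cdot\frac{L}{\sigma_j} &&(0\le j<k),\label{eq:col}\\
R_w&\ge\frac jk\,(1+\rho w_j) &&(1\le j<k).\label{eq:cell}
\end{align}
The examples are simple polygons. For \eqref{eq:col}, and for \eqref{eq:cell} when $w_j>1$, they apply to every $\epsilon$-run with $\epsilon\ge0$ below a threshold depending on the polygon.
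\end{prop}

When $w_j=1$, the example for \eqref{eq:cell} uses unfavorable choices among nearly equal gains.

\begin{prop}[An upper bound]\label{prop:upper}
For admissible $w$, an $\epsilon$-run in an $(l,\delta_0)$-coverable environment places at most
\[
1+\frac{l}{(1-\epsilon)k}\Bigl(AL+A-1+A\ln\frac SA+(S-1)\rho\Bigr)
\]
sensors.
\end{prop}

After optimizing over the weights, these bounds match.

\begin{thm}[The best fixed weights]\label{thm:main}
Let $k\ge2$ and $0\le\delta_0<\delta<1$.
\begin{enumerate}
\item[(a)] Put $y=\min\{k,\ln(e+L/\rho)\}$, with $y=k$ if $\rho=0$. Then
\[
\frac16\Bigl(1+\rho+\frac Ly\Bigr)\le R^*\le6\Bigl(1+\rho+\frac Ly\Bigr).
\]
\item[(b)] If $\delta=2\delta_0\to0$, then, uniformly in $k$,
\[
R^*=(1+o(1))\,\frac{L}{k\,(1-L^{-1/k})}.
\]
\item[(c)] We have $0\le R^*-\frac{k-1}{k}(1+\rho)\le L$. Hence $R^*=(1+o(1))\frac{k-1}{k}\rho$ if $\delta_0>0$ is fixed and $\delta\downarrow\delta_0$.
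\end{enumerate}
The upper bounds are achieved by geometric weights in (a) and (b), and by equal weights in (c).
\end{thm}

The denominator in (b) is at most $\ln L$, and it is asymptotic to $\ln L$ when $k/\ln L\to\infty$. This gives the bounds quoted in the abstract and the introduction. The lower bound in (b) does not depend on how ties are broken.

The next theorem concerns weights that have already been chosen.

\begin{thm}[Given weights]\label{thm:given}
Every admissible $w$ satisfies
\[
\frac{C\rho}{2k}\le R_w\le\frac{12AL+40C(1+\rho)}{k}.
\]
In particular, $R_w=\Theta(C\rho/k)$ whenever $\rho\ge\max\{1,L\}$. The halving weights $w_i=2^{k-i}$ have $R_w=\Theta\bigl(1+(L+2^k\rho)/k\bigr)$ for all parameters. The implied constants are absolute.
\end{thm}

For fixed $w$ and $\delta_0>0$, coming within $\eta$ of the benchmark's coverage therefore takes on the order of $l/\eta$ sensors in the worst case. Coming within $\eta$ of its reward takes only $O(l\ln(1/\eta))$ by \cite{TT}.

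Giving up submodularity does not remove the obstruction for moderate $k$.

\begin{prop}[Non-monotone weights]\label{prop:nonmon}
If $\rho>0$, all positive weights, monotone or not, satisfy
\[
R_w\ge\frac{L}{1+\ln(1+kL/\rho)}.
\]
\end{prop}

For $\rho=1$ and $k\le L^{O(1)}$, this is still of order $L/\ln L$.

\subsection{The parallel greedy algorithm}
The parallel algorithm of \cite{TT} makes $k$ independent runs for single coverage. Each starts at a random point, which we take to be uniform in $\Omega$. It then makes greedy steps with tolerance $\epsilon$ until it leaves volume at most $\delta/k$ unseen. The $k$ lists are concatenated, and sensors are counted with multiplicity.

\begin{thm}\label{thm:par}
Suppose that $\delta_0<\delta/k$, and put $L'=\ln\frac{1-\delta_0}{\delta/k-\delta_0}$. In an $(l,\delta_0)$-coverable environment, the parallel algorithm places at most $lL'/(1-\epsilon)+2k$ sensors.

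Conversely, for every large multiple $l$ of $k$ there is an $(l,\delta_0)$-coverable simple polygon in which, for all sufficiently small $\epsilon$, it places at least $lL'-O(1)$ sensors with probability at least $0.99$. The $O(1)$ term does not depend on $l$.

If $\delta_0\ge\delta/k$, its ratio is unbounded, even in simple polygons.
\end{thm}

For $\delta_0=0$ the parallel ratio is thus exactly $\ln(k/\delta)$. The sequential algorithm with halving weights has ratio $\Theta(1+\ln(1/\delta)/k)$.

\subsection{Adapting the gain function}
The obstruction in Theorem~\ref{thm:main}(b) comes from keeping the weights fixed. Before each step, let us instead determine $\lambda$ and the weights from
\begin{equation}\label{eq:adapt}
\int_{U(P)}\min\{1,e^{\lambda-\Ov(\bz;P)}\}\,d\bz=\delta,\qquad
w_i=\min\{1,e^{\lambda-i+1}\}\quad(1\le i\le k).
\end{equation}
There is a unique solution $\lambda$, because $|U(P)|>\delta$. The rule needs neither $l$ nor $\delta_0$. Its gain is a linear combination of the gains of the separate orders, which the neural network of \cite{TT} already predicts.

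\begin{thm}\label{thm:adapt}
With the weights \eqref{eq:adapt}, an $\epsilon$-run in an $(l,\delta_0)$-coverable environment places at most
\[
2+\frac{3l}{1-\epsilon}\Bigl(1+\rho+\frac Lk\Bigr)
\]
sensors. In particular, the ratio is at most $9$ if $\delta=2\delta_0$ and $k\ge L$.
\end{thm}

\section{Numerical values}
The table evaluates our bounds for $k=3$ and $\delta=0.1$, the setting of the experiments in \cite{TT}. The weights $(1,\frac12,\frac14)$ used there are equivalent to $(4,2,1)$. The entries come from Propositions~\ref{prop:lower} and~\ref{prop:upper} and Theorem~\ref{thm:par}.
\begin{center}
\begin{tabular}{|l|r|r|r|r|}
\hline
$\delta_0$ & $0$ & $0.05$ & $0.09$ & $0.099$\\
\hline
$R_{(4,2,1)}$ is at least & 1.15 & 2.00 & 12.66 & 132.66\\
$R_{(4,2,1)}$ is at most & 2.41 & 4.78 & 21.70 & 203.03\\
$R_{(1,1,1)}$ is at most & 2.97 & 4.28 & 11.18 & 73.48\\
parallel ratio & $\ln 30$ & $\infty$ & $\infty$ & $\infty$\\
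\hline
\end{tabular}
\end{center}
For instance, $l$ sensors may see $91\%$ of a polygon three times while the greedy algorithm with these weights needs more than $12l$ sensors to reach $90\%$.

\section{Conclusion}
We determined, up to an absolute constant, how far fixed positive non-increasing weights can reduce the worst-case size of a greedy network. When $\delta=2\delta_0$ is small and $k$ is large, changing the weights during the run does better by an unbounded factor.

Our examples have long thin spikes and do not predict the performance on typical urban maps. We have not determined $R^*$ exactly for general parameters. Two further cases remain open: non-monotone weights for very large $k$, and a parallel algorithm that stops as soon as the merged network reaches the target.

\appendix
\section{Proofs}\label{app}

\subsection{From graphs to polygons}
A \emph{mass graph} is a finite graph whose edges $\alpha$ have positive masses $\mu_\alpha$ with sum $1$. A vertex may carry several loops, but there are no other parallel edges. A \emph{move} is either a \emph{star}, consisting of all edges at one vertex, or a \emph{pair}, meaning any set of at most two edges. Pairs represent sensors at accidental crossings of sight lines. Choosing a vertex means choosing its star.

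The order $o_\alpha$ of an edge is the number of moves made so far that contain it. A move $M$ has gain $\sum_{\alpha\in M}\mu_\alpha w_{o_\alpha+1}$. A \emph{graph run} makes moves of maximum gain as long as the edges of order below $k$ have mass greater than $\delta$.

\begin{lem}\label{lem:poly}
Let $w_1,\dots,w_k>0$. Suppose that the union of some $m$ stars of a mass graph has mass at least $1-\delta_0$, and that every graph run makes at least $n$ moves. Then there are a $(km,\delta_0)$-coverable simple polygon and $t>0$ such that every $\epsilon$-run in it with $\epsilon\le t$ places at least $n$ sensors.
\end{lem}

\begin{proof}
\emph{Construction.} Represent the vertices by generic points of the plane, called sites. Let $\Lambda_\alpha$ be the line through the two sites of $\alpha$, or a generic line through its site if $\alpha$ is a loop. No two lines are parallel. A site lies only on the lines of its own edges, and every other point lies on at most two lines.

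Take a closed square $Q$ whose interior contains all sites and crossings, and whose corners lie on no line. For each $\alpha$, select one of the two rays in which $\Lambda_\alpha$ leaves $Q$, and call its initial point $\mathbf q_\alpha$. Attach a triangle $T_\alpha$, called a spike. Its base is the segment of $\partial Q$ of length $t$ centered at $\mathbf q_\alpha$. Its apex lies on the ray, at the distance that makes its area $\mu_\alpha/t$.

The rays are disjoint and not parallel, so they have positive mutual distances. Each spike lies within distance $t$ of its ray. Hence $\Omega=Q\cup\bigcup_\alpha T_\alpha$ is a simple polygon for small $t$. We let $t\to0$ with the graph fixed, and claim the following.
\begin{enumerate}
\item[(i)] In normalized volume, $|T_\alpha|\le\mu_\alpha$ and $|T_\alpha|\to\mu_\alpha$.
\item[(ii)] For each move, all points of some nonempty open subset of $Q$ see the spikes of that move entirely.
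\item[(iii)] Outside a set of volume $O(t)$, each point sees only spikes of a single move. For a point of $T_\alpha$, this move can be taken to be $\{\alpha\}$.
\end{enumerate}

Part (i) is immediate. For (ii), extend $T_\alpha$ beyond its base to a cone. A segment from a point of $Q$ in this cone to a point of $T_\alpha$ passes through the base, and so lies in $Q\cup T_\alpha$. The interior of the cone contains $\Lambda_\alpha\cap Q$. Since the lines of a move have a common point in the interior of $Q$, (ii) follows.

For (iii), discard the points within distance $1$ of $Q$. They have normalized volume $O(t)$. Suppose that $\bx\notin T_\alpha$ sees a remaining point $\bz\in T_\alpha$. The sight line passes through a point of the base. This point and $\bz$ are at least $1$ apart, and both are within $t$ of $\Lambda_\alpha$. Inside $Q$, the sight line therefore stays within $O(t)$ of $\Lambda_\alpha$. For small $t$ it cannot meet the base of another spike $T_{\alpha'}$, because $\mathbf q_{\alpha'}\notin\Lambda_\alpha$. Thus $\bx$ lies in no other spike, and it is a point of $Q$ within $O(t)$ of $\Lambda_\alpha$. By compactness, for small $t$ the lines within $O(t)$ of any one point of $Q$ have a common point. Their edges are contained in a move, which proves (iii).

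By (i) and (ii), placing $k$ sensors at distinct points near each of the $m$ given sites leaves volume at most $\delta_0$ unfinished.

\emph{Simulation.} Let $\epsilon\le t$. We show by induction on $i<n$ that the first $i$ sensors of any $\epsilon$-run correspond to the first $i$ moves of a graph run, in the following sense. Outside a set of volume $o(1)$, uniformly over runs, $\min\{\Ov,k\}=\min\{o_\alpha,k\}$ on each $T_\alpha$.

Suppose that this holds for some $i<n$. The graph run has not stopped. Its unfinished mass takes finitely many values, so it exceeds $\delta$ by a fixed margin. Hence the $\epsilon$-run places another sensor $\bx$. Let $g$ be the maximum gain in the graph. By (i) and (ii), $\bx$ has gain at least $g-o(1)$.

Let $M$ be the move that (iii) assigns to $\bx$, and let $g_M$ be its gain. Let $v$ be the volume that $\bx$ fails to see in the spikes $T_\alpha$ with $\alpha\in M$ and $o_\alpha<k$. The gain of $\bx$ is at most
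\[
g_M-v\min\{w_1,\dots,w_k\}+o(1).
\]
Gains in the graph take finitely many values. For small $t$ we therefore have $g_M=g$ and $v=o(1)$. This completes the induction, and the case $i=n-1$ gives the $n$-th sensor.
\end{proof}

\subsection{The lower bounds}
A \emph{cell} of mass $p$ is a vertex whose only edges are three loops of mass $p/3$ each. We will repeatedly use the following observation. If every edge contributes at most one third of the gain of some star, and the maximum gain is positive, then no pair has maximum gain.

\begin{proof}[Proof of Proposition~\ref{prop:lower}, inequality \eqref{eq:col}]
For $m\ge3k+2$, put
\[
\beta=\frac{\sigma_j}{m-2}\le\frac13,\qquad s_c=(1-\delta_0)\beta(1-\beta)^c,\qquad
\tau=\frac{\beta\eta}{m\max_iw_i}.
\]
Choose $q$ so large that $r=(1-\delta_0)(1-\beta)^q\le\tau$. The graph has $m$ vertices called rows and $q$ vertices $c=0,\dots,q-1$ called columns. Each row is joined to column $c$ by an edge of mass $s_c/m$, and carries three loops of mass $r/(3m)$. The remaining mass $\delta_0$ is divided into cells of mass at most $\tau$. We have
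\begin{equation}\label{eq:tail}
r+\sum_{c'=c}^{q-1}s_{c'}=\frac{s_c}{\beta}.
\end{equation}
In particular, the rows cover mass $1-\delta_0$. Call column $c$ \emph{large} if $s_c>\beta\eta$. As $m\to\infty$, the number of large columns is
\[
\Bigl\lceil\frac{L}{-\ln(1-\beta)}\Bigr\rceil=\frac{mL}{\sigma_j}+O(1).
\]

Let $a_c$ be the number of times column $c$ has been chosen. We claim that the following invariant holds while some large column has $a_c<k-j$:
\begin{quote}
Only rows and columns have been chosen, each row at most $j$ times, and $a_0\ge a_1\ge\cdots$.
\end{quote}
Assume that it holds now, and put $g=\max_cs_cw_{j+a_c+1}$. Then $g>\beta\eta$. The edges of column $c$ have order at most $j+a_c$, so some column has gain at least $g$. We check each move that could violate the invariant.

\emph{Cells.} A cell has gain at most $\tau\max_iw_i<g$.

\emph{Pairs.} A loop contributes at most one third of the gain of its vertex. Consider the edge from a row to column $c$. The loops of that row and its edges to columns $c'\ge c$ have no larger order. By \eqref{eq:tail}, their mass is $s_c/(\beta m)\ge3s_c/m$. So the edge contributes at most one third of the gain of its row, and no pair is chosen.

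\emph{Columns out of order.} If $a_{c+1}=a_c$, the gain of column $c+1$ is $1-\beta$ times that of column $c$. So column $c+1$ is not chosen.

\emph{Rows already chosen $j$ times.} Such a row has gain
\[
\frac1m\sum_{i=j+1}^k(w_i-w_{i+1})M_i,\qquad M_i=r+\sum_{c:\,j+a_c<i}s_c .
\]
If $c$ is the first column in the sum defining $M_i$, then $M_i\le s_c/\beta$ and $s_cw_i\le g$. If there is no such column, then $M_i=r\le\tau$. In both cases $M_i\le g/(\beta w_i)$. The gain of the row is therefore at most
\begin{equation}\label{eq:row}
\frac{\sigma_j\,g}{\beta m}=\frac{m-2}{m}\,g<g .
\end{equation}

This proves the invariant. While a large column $c$ has $a_c<k-j$, all loops and all edges of the columns $c'\ge c$ are unfinished. Their mass is $\delta_0+s_c/\beta>\delta$, so the run continues. Every graph run thus makes at least $(k-j)mL/\sigma_j-O(1)$ moves. Apply Lemma~\ref{lem:poly} with $l=km$, and let $m\to\infty$.
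\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}, inequality \eqref{eq:cell}]
First suppose that $w_j>1$. For large $m$, put $p=\eta/(m-2)$. Take one cell of mass $1-\delta-p$ and $m-1$ \emph{main} cells of mass $p$. These $m$ cells have total mass $1-\delta_0$. If $\delta_0>0$, divide the remaining mass equally among $\lceil\delta_0w_j/p\rceil-1$ \emph{small} cells. For large $m$, each small cell has mass in $(p/w_j,\,p]$.

No pair is ever chosen. The main and small cells have total mass $\delta+p$, so the run must finish one of them. The move that does so has gain at most $pw_k=p$. A main or small cell chosen fewer than $j$ times has gain greater than $p$. Hence all of them have been chosen at least $j$ times by then, which takes $jm(1+\rho w_j)-O(1)$ moves. Lemma~\ref{lem:poly} gives \eqref{eq:cell}.

Now suppose that $w_j=1$, and fix $\epsilon>0$. Obtain $w'$ by replacing $w_k$ with $1-\epsilon/2$. Then $(1-\epsilon/2)\G_w\le\G_{w'}\le\G_w$, so a run for $w'$ with tolerance at most $\epsilon/2$ is an $\epsilon$-run for $w$. After rescaling, $w'$ is admissible and $w_j'>1$. The first case gives the result.
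\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonmon}]
Scale so that $\min_{i\le k}w_i=1$, and put $\tilde w_i=\min_{i'\le i}w_{i'}$. Then $\tilde w$ is admissible, and $1-u\le\ln(1/u)$ gives $\sigma_0(\tilde w)\le1+\ln w_1$. Use the row-and-column graph with $j=0$ and $\beta=\sigma_0(\tilde w)/(m-2)$, with $\tau$ defined from $w$. We check that the same invariant holds for runs with weights $w$.

Let $g'$ be the current maximum gain of a column, and let $g''$ be the smallest value that $g'$ has taken so far. At most one column has gain above $g''$. Indeed, a move changes the gain of only the chosen column, a column above $g''$ is chosen again at once, and no column exceeds $g''$ just after $g''$ decreases.

A column with gain at most $g''$ had gain at least $g''$ whenever it was chosen. It therefore satisfies $w_{a_c+1}=\tilde w_{a_c+1}$. Apply \eqref{eq:row} to $\tilde w$ and add the one possible exceptional column. This shows that a row has gain at most $\frac{m-2}{m}g'+\frac1mg'<g'$. Each non-loop edge contributes $1/m$ of the gain of its column, so pairs are not chosen. The other two checks are unchanged. Hence
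\[
R_w\ge\frac{L}{1+\ln w_1}.
\]

This proves the claim if $w_1\le1+kL/\rho$. Otherwise, use the cell graph with $j=1$. To finish a main or small cell, the run must at some time choose it with current weight $1$, for a gain of at most $p$. By then every main and small cell has been chosen at least once. Thus $R_w\ge\rho w_1/k\ge L$.
\end{proof}

\subsection{The upper bounds}
Fix a benchmark $P^*$ and a set $E$ of volume exactly $1-\delta_0$ that it sees at least $k$ times. Averaging the gain over the $l$ sensors of $P^*$ gives
\begin{equation}\label{eq:avg}
\sup_\bx\G_w(\bx;P)\ge\frac kl\,\Gamma,\qquad \Gamma=\int_Ew_{\Ov(\bz;P)+1}\,d\bz .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Suppose that the run places at least $N$ sensors, and let $P$ consist of the first $N-1$. Put $u=|E\cap U(P)|$ and $b=|E^c\setminus U(P)|$. Since $u+\delta_0-b>\delta$, we have $u>\eta+b$.

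At any time, let $\Phi$ and $\Psi$ be the integrals of $\sum_{i>\Ov}w_i$ over $E$ and $E^c$, respectively. The gain of a step is the sum of their decreases $\Delta\Phi$ and $\Delta\Psi$. Before each of the first $N-1$ steps, $\Gamma\ge\max\{\Phi/A,u\}$. So \eqref{eq:avg} yields
\[
\frac{(1-\epsilon)k}{l}\le\frac{\Delta\Phi}{\max\{\Phi/A,u\}}+\frac{\Delta\Psi}{u}.
\]
Over these steps, $\Phi$ falls from $(1-\delta_0)S$ to a value of at least $u$, and $\Psi$ falls by at most $(S-1)\delta_0+b$. Summing, and using $Au\le(1-\delta_0)S$, we obtain
\begin{align*}
\frac{(1-\epsilon)k}{l}(N-1)
&\le\int_u^{(1-\delta_0)S}\frac{ds}{\max\{s/A,u\}}+(S-1)\rho+\frac bu\\
&=A-1+A\ln\frac{(1-\delta_0)S}{Au}+(S-1)\rho+\frac bu .
\end{align*}
The claim follows because $b/u\le1-\eta/u\le A\ln(u/\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $h(u)=k(1-e^{-u/k})$. This function is increasing and concave with $h(0)=0$, and for $u>0$,
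\[
h(u)\le u,\qquad\frac1{h(u)}\le\frac1u+\frac1k .
\]
Apply Jensen's inequality for $1-e^{-u}$ to the numbers $\ln(w_i/w_{i+1})$, $j<i<k$, padded with zeros to $k$ terms. For admissible $w$ and $1\le j<k$, this gives
\begin{equation}\label{eq:sigma}
\sigma_j\le1+h(\ln w_{j+1})\le1+h(\ln w_j).
\end{equation}
The geometric weights $w_i=e^{(k-i)u/k}$ have $A\le k/h(u)$ and $S\le Ae^u$. By Proposition~\ref{prop:upper},
\begin{equation}\label{eq:geo}
R^*\le\frac{L+1+u+\rho e^u}{h(u)}\qquad(u>0).
\end{equation}

(a) Take $u=y$ in \eqref{eq:geo}. Since $1\le y\le k$ and $\rho e^y\le e\rho+L$,
\[
R^*\le\frac2y(2L+1+y+e\rho)\le6\Bigl(1+\rho+\frac Ly\Bigr).
\]
For the lower bound, let $w$ be admissible. Inequality \eqref{eq:cell} with $j=k-1$ gives $1+\rho\le2R_w$. It remains to show that $L/y\le4R_w$. Inequality \eqref{eq:col} with $j=0$ gives $R_w\ge L/k$, which settles the case $y=k$.

Otherwise $\rho>0$ and $y=\ln(e+L/\rho)$. Take $j=\lfloor k/2\rfloor\in[k/3,k/2]$. If $w_j\ge L/\rho$, then \eqref{eq:cell} gives $R_w\ge L/3$. If not, \eqref{eq:sigma} gives $\sigma_j\le1+y\le2y$, and \eqref{eq:col} gives $R_w\ge L/(4y)$.

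(b) Here $\rho=1$ and $x=\ln L\to\infty$. The claim is that $R^*=(1+o(1))L/h(x)$. Take $u=x-\ln x$ in \eqref{eq:geo}. The numerator is $(1+o(1))L$, and $h(u)\ge(u/x)h(x)$ by concavity. This proves the upper bound uniformly in $k$.

For the lower bound, passing to subsequences reduces us to two cases. If $k$ is constant, then $h(x)\to k$, and $R_w\ge L/k$ suffices. If $k\to\infty$, then $h(x)\to\infty$. Take $j=\lceil k/x\rceil=o(k)$. When $w_j\ge Lx$, inequality \eqref{eq:cell} gives $R_w\ge L$. When $w_j<Lx$, inequality \eqref{eq:sigma} and concavity give
\[
\sigma_j\le1+h(x+\ln x)\le(1+o(1))h(x),
\]
and \eqref{eq:col} gives $R_w\ge(1-o(1))L/h(x)$. Note that \eqref{eq:cell} was used only with $w_j>1$.

(c) Use \eqref{eq:cell} with $j=k-1$, and Proposition~\ref{prop:upper} with equal weights, for which $A=S=k$. For fixed $\delta_0>0$ we have $L=\ln\rho+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:given}]
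Since $kw_k\le2(k-1)w_{k-1}$, some $j<k$ has $jw_j\ge C/2$. The lower bound follows from \eqref{eq:cell}.

For the upper bound, let $\epsilon\le1/4$. The supremum of the gain never increases, and by \eqref{eq:avg} it is at least $k\eta/l$ before each step. For $t=0,1,\dots$, put $g=2^tk\eta/l$, and consider the $n_t$ consecutive steps at which the supremum lies in $[g,2g)$. Assume that $n_t>0$. Let $a(\bz)$ be the order before the first of these steps, and let $d(\bz)$ be the number of their sensors that see $\bz$.

Each of these sensors had gain below $2g$ before the first of the steps, and gain at least $3g/4$ when it was placed. Hence
\[
\int_\Omega d\,w_{a+1}\le2gn_t,\qquad\int_\Omega\sum_{i=a+1}^{a+d}w_i\ge\frac34gn_t .
\]
By the first inequality, the terms with $w_i\le w_{a+1}/4$ contribute at most $gn_t/2$ to the second integral. At any point, the other terms sum to at most $Aw_{a+1}$. If $i$ is the last of their indices, they also sum to at most $iw_{a+1}\le4iw_i\le4C$. Before the first of the steps, $\Gamma\le2gl/k$. Integrating over $E$ and $E^c$ gives
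\[
\frac{gn_t}{4}\le\min\Bigl\{\frac{2Agl}{k},\,4C(1-\delta_0)\Bigr\}+4C\delta_0 ,
\]
or equivalently
\[
\frac kl\,n_t\le\min\{8A,\,16Ce^L2^{-t}\}+16C\rho2^{-t}.
\]
Use the first term of the minimum for the at most $1+L/\ln2$ indices with $2^t<e^L$, and the second for the rest. The sum over $t$ is at most $12AL+8A+32C+32C\rho$. Since $A\le C$, the upper bound follows. It is at most $92C\rho/k$ if $\rho\ge\max\{1,L\}$.

For halving weights, Proposition~\ref{prop:lower} gives $R_w\ge\max\{1/2,\,L/k,\,2^{k-1}\rho/k\}$. Proposition~\ref{prop:upper}, with $A\le2$ and $S\le2^k$, gives the matching upper bound.
\end{proof}

\subsection{The parallel algorithm and changing weights}

\begin{proof}[Proof of Theorem~\ref{thm:par}]
Let $V$ be the volume that one run has not yet seen. Averaging over $P^*$ shows that some sensor sees at least $(k/l)(V-\delta_0)$ of it. Each greedy step thus multiplies $V-\delta_0$ by at most $e^{-(1-\epsilon)k/l}$. The run stops after its random sensor and at most $\lceil lL'/((1-\epsilon)k)\rceil$ greedy steps. Summing over the $k$ runs gives the upper bound.

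For the lower bound, put $m=l/k$. Build the row-and-column graph for target order $1$, threshold $\delta/k$ and $j=0$. Then $\beta=1/(m-2)$, and there are $mL'+O(1)$ large columns. The polygon of Lemma~\ref{lem:poly} is $(l,\delta_0)$-coverable for order $k$, with $k$ sensors near the site of each row. With probability $1-O(t)$, all $k$ random sensors lie in spikes. A sensor in $T_\alpha$ sees all of $T_\alpha$, so by (iii) it acts as the move $\{\alpha\}$. The simulation in the lemma can be started from this move.

Suppose that, after this move, exactly the columns before a large column $c$ have been chosen. Column $c$ has gain at least $(1-1/m)s_c$. Later columns have gain at most $(1-\beta)s_c$, rows at most $(1-2/m)s_c$, and cells and pairs at most $2s_c/m$. Hence column $c$ is the only best move. The uncovered mass is at least
\[
\delta_0+\frac{s_c}{\beta}-\frac{s_c}{m}\ge\delta_0+\frac{s_{c+1}}{\beta},
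\]
which exceeds $\delta/k$ if column $c+1$ is large. Each run therefore places at least $mL'-O(1)$ sensors.

If $\delta_0\ge\delta/k$, apply the lower bound with some $\delta_0'<\delta/k$ in place of $\delta_0$. The resulting polygons are also $(l,\delta_0)$-coverable, and $L'\to\infty$ as $\delta_0'\uparrow\delta/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Let $\psi(s)=e^s$ for $s\le0$ and $\psi(s)=1+s$ for $s\ge0$, so that $\psi'(s)=\min\{1,e^s\}$. Before each step, the concave function
\[
F_P(s)=\delta s-\int_{U(P)}\psi\bigl(s-\Ov(\bz;P)\bigr)\,d\bz
\]
attains its maximum $F$ at the number $\lambda$ of \eqref{eq:adapt}. Since $|U(P)|>\delta$, we have $\lambda<k-1$, and so $F<(k-1)\delta$. Initially $\lambda=\ln\delta$ and $F=-\delta(1+\ln(1/\delta))\ge-\delta(1+L)$.

Put $\kappa=1-1/e$. Integrating $\psi'(s-u)\ge e^{-u}\psi'(s)$ over $0\le u\le1$ gives
\[
\psi(s)\ge\psi(s)-\psi(s-1)\ge\kappa\psi'(s).
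\]
At each unfinished point seen by the new sensor, the integrand of $F_P(\lambda)$ thus falls by at least $\kappa w_{\Ov+1}$, whether or not the point becomes finished. Hence $F$ increases from one step to the next by at least $\kappa$ times the gain. The weights at all points integrate to $\delta$, and each is at most $\psi'(\lambda)$. By \eqref{eq:avg}, the increase is at least
\begin{equation}\label{eq:inc}
\kappa(1-\epsilon)\frac kl\bigl(\delta-\delta_0\psi'(\lambda)\bigr).
\end{equation}

If $\lambda\ge-1$, then
\[
F\ge F_P(-1)=-\delta-\int_{U(P)}\psi'(-1-\Ov)\,d\bz\ge-2\delta .
\]
So $\lambda<-1$ whenever $F<-2\delta$. In that case \eqref{eq:inc} is at least $(1-\epsilon)k\delta/(3l)$, because $\kappa^2>1/3$. At most $1+3lL/((1-\epsilon)k)$ steps therefore start with $F<-2\delta$.

All other steps start with $F\in[-2\delta,(k-1)\delta)$, and \eqref{eq:inc} is always at least $(1-\epsilon)k\eta/(2l)$. Their number is at most
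\[
1+\frac{2(k+1)}{k}\cdot\frac{l\,\delta}{(1-\epsilon)\eta}\le1+\frac{3l(1+\rho)}{1-\epsilon}.
\]
Adding the two counts proves the theorem.
\end{proof}

\end{document}
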